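# A Short Proof of the Constant-Markup Theorem for Robust Pricing under Generalized Extreme Value Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of pricing several products against the worst-case parameters of a generalized extreme value (GEV) choice model. Mai and Jaillet (2019) consider models that split into partitions, each with one price sensitivity and its own convex uncertainty set. Their main theorem states that the robust prices are unique, have a constant markup in each partition, belong to a saddle point, and can be computed by convex optimization. We give a short, self-contained proof. Once the denominator of the expected revenue is cleared, the saddle point follows from two tangent inequalities and the intermediate value theorem. The argument also shows that the saddle point exists, and can be found by bisection over convex programs, when the uncertainty set couples the partitions.

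**Key words:** robust optimization, multi-product pricing, generalized extreme value model, saddle point

## 1. Introduction

A firm that sets prices with a discrete choice model rarely knows the model's parameters exactly. One response is to specify a set of plausible parameters and maximize the smallest expected revenue over that set. The expected revenue is neither concave in the prices nor convex in the parameters, so the convex–concave minimax theorem does not apply.

Mai and Jaillet (2019) nevertheless obtain a saddle point for GEV models. They assume that the choice probability generating function (CPGF) is a sum over partitions of the products, that the price sensitivity parameters (PSP) agree within each partition, and that the uncertainty set is a Cartesian product over the partitions. Their main result is their Theorem 4, and their Theorem 1 treats a single partition. The proof of Theorem 4 passes through two further theorems, three propositions and seven lemmas. It also uses the deterministic pricing theory of Zhang et al. (2018) and continuity results of Hogan (1973).

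**Our contributions:** We prove Theorem 4 of Mai and Jaillet from the defining properties of a CPGF, with three short lemmas and no imported result beyond elementary calculus and convexity. Their Theorem 1 follows as a corollary.

The original proof studies the adversary's response to arbitrary markups. That response may push each partition's demand up or down, and much of the work goes into sorting out the cases. We instead fix a revenue target $r$ and let the adversary move first. The seller's reply then has every markup above $r$. At such prices, checking that the revenue never falls below $r$ is a convex problem, and a first-order condition settles it. Table 1 compares the two proofs.

| Step | Mai and Jaillet (2019) | This paper |
|---|---|---|
| Seller's side of the saddle point | Proposition 2; Theorem C1 of Zhang et al. (2018) | One tangent inequality (Lemma 2) |
| Adversary's side | Theorem 3; Lemmas 7–9 (perturbation over $2^N$ configurations) | One tangent inequality (Lemma 3) |
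| Convex reformulation | Theorem 2; Lemmas 3–6 (Hessians of implicit functions) | One explicit formula, (10) |
| Uncertainty set for the saddle point | Product of convex compact sets | Any convex compact set |

*Table 1. The two proofs, for $N$ partitions.*

We also make one point of the original statement precise. It refers to the minimizer of a certain subproblem as if it were unique. That minimizer can fail to be unique, and then an arbitrary choice need not give a saddle point (Example 1). Our construction selects one that does.

**Literature review:** The GEV family is due to McFadden (1978). With known parameters, the markup structure of optimal prices and the reduction to one scalar unknown appear in Li and Huh (2011) and Gallego and Wang (2014) for the nested logit model, and in Zhang et al. (2018) for GEV models. Lemma 2 is a direct derivation of the unconstrained result of Zhang et al. Concavity of logit revenue in the purchase probabilities, which we reprove and use in Section 3.2, goes back to Song and Xue (2007), Dong et al. (2009) and Li and Huh (2011). Recent work such as Pham and Mai (2026) addresses constrained pricing with known parameters.

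On the robust side, Rusmevichientong and Topaloglu (2012) study assortments under uncertain logit parameters, and Guan and Mišić (2023) ask when randomized prices improve the worst case. We know of no proof of the theorem of Mai and Jaillet other than their own.

Our tools are classical. Replacing a ratio by a parametric difference is the method of Dinkelbach (1967). Showing that the best reply to a least favorable parameter is robust is the approach developed by Verdú and Poor (1984); see also Kim and Boyd (2008) for a minimax theorem with a different fractional objective. The diagonal dominance argument in Lemma 1 is the one in Appendix A.1 of Mai and Jaillet, and the reduced problem and its change of variables are theirs too. What we add is the combination of these tools in Section 3, together with formula (10).

**Paper outline:** Section 2 describes the model and the seller's best reply. Section 3 states and proves the main theorem. Section 4 specializes it to homogeneous PSP, and Section 5 concludes.

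**Notation:** We write $[m]=\{1,\dots,m\}$, use boldface for vectors, and let $\mathbf 1$ be the all-ones vector. Partial derivatives are denoted by $\partial_i$ and $\partial_{ij}$.

## 2. Background: GEV Pricing with Known Parameters

The products $[m]$ are divided into nonempty disjoint sets $\mathcal V_1,\dots,\mathcal V_N$, called partitions. For $\mathbf v\in\mathbb R^m$, let $\mathbf v^n$ be the subvector indexed by $\mathcal V_n$. Product $i\in\mathcal V_n$ has cost $c_i$, price $x_i$ and utility
$$u_i=a_i-b_nx_i ,$$
where $b_n>0$ is the PSP of its partition. The parameter $\theta=(\mathbf a,\mathbf b)$ thus lies in the open convex set $\Theta=\mathbb R^m\times(0,\infty)^N$.

The CPGF is $G(\mathbf Y)=\sum_nG^n(\mathbf Y^n)$, where each $G^n$ is itself a CPGF. With $Y_i=e^{u_i}$, product $i$ is bought with probability $Y_i\,\partial_iG(\mathbf Y)/(1+G(\mathbf Y))$.

**Remark 1 (Properties of a CPGF that we use).** On the positive orthant, each $G^n$ is twice continuously differentiable and homogeneous of degree one, with $\partial_iG^n>0$ and $\partial_{ij}G^n\le0$ for $i\ne j$.

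We work in utilities. Let $F^n(\mathbf u^n)=G^n\big((e^{u_i})_{i\in\mathcal V_n}\big)$ and $F(\mathbf u)=\sum_nF^n(\mathbf u^n)$. The expected revenue, net of costs, is
$$\Phi(\mathbf x,\theta)=\frac{\sum_{i}(x_i-c_i)\,\partial_iF(\mathbf u)}{1+F(\mathbf u)} .$$

**Lemma 1.** *Each $F^n$ is positive, strictly increasing in every coordinate and strictly convex, and*
$$F^n(\mathbf u^n+t\mathbf 1)=e^tF^n(\mathbf u^n),\qquad \sum_{i\in\mathcal V_n}\partial_iF^n=F^n. \tag{1}$$

*Proof.* The first identity is homogeneity, and the second is its derivative at $t=0$. We have $\partial_iF^n=Y_i\,\partial_iG^n>0$, so $F^n>0$. For $i\neq j$ we have $\partial_{ij}F^n=Y_iY_j\,\partial_{ij}G^n\le0$. Differentiating the second identity gives $\sum_j\partial_{ij}F^n=\partial_iF^n$. Hence, for $\mathbf v\ne\mathbf 0$,
$$\sum_{i,j}v_iv_j\,\partial_{ij}F^n=\sum_iv_i^2\,\partial_iF^n-\sum_{i<j}(v_i-v_j)^2\,\partial_{ij}F^n>0. \qquad\square$$

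When all products in $\mathcal V_n$ have markup $x_i-c_i=z$, the value of $F^n$ is
$$H_n(z,\theta):=F^n\big(\mathbf a^n-b_n(\mathbf c^n+z\mathbf 1)\big)=\gamma_n(\theta)\,e^{-b_nz}, \tag{2}$$
where $\gamma_n(\theta):=F^n(\mathbf a^n-b_n\mathbf c^n)$. For fixed $z$, the function $H_n(z,\cdot)$ is differentiable and convex, being $F^n$ composed with a linear map.

Given a revenue target $r\in\mathbb R$, define
$$L_r(\mathbf x,\theta)=\sum_i(x_i-c_i-r)\,\partial_iF(\mathbf u).$$
Since $\sum_i\partial_iF=F$,
$$\Phi(\mathbf x,\theta)-r=\frac{L_r(\mathbf x,\theta)-r}{1+F(\mathbf u)} . \tag{3}$$
So $\Phi-r$ and $L_r-r$ always have the same sign. The next lemma shows that the maximum of $L_r$ over all prices is
$$\Psi(r,\theta):=\sum_n\frac1{b_n}H_n\Big(r+\frac1{b_n},\theta\Big)=\sum_n\frac{\gamma_n(\theta)}{b_n}\,e^{-1-b_nr}. \tag{4}$$

**Lemma 2 (The seller's best reply).** *Let $r\in\mathbb R$ and $\theta\in\Theta$, and set $\hat x_i=c_i+r+1/b_n$ for $i\in\mathcal V_n$. Then $L_r(\mathbf x,\theta)\le\Psi(r,\theta)$ for all $\mathbf x\in\mathbb R^m$, with equality if and only if $\mathbf x=\hat{\mathbf x}$.*

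*Proof.* Let $\mathbf u$ and $\hat{\mathbf u}$ be the utilities at $\mathbf x$ and $\hat{\mathbf x}$. For $i\in\mathcal V_n$ we have $1+\hat u_i-u_i=b_n(x_i-c_i-r)$. The tangent inequality for $F^n$ at $\mathbf u^n$, together with (1), gives
$$F^n(\hat{\mathbf u}^n)\ \ge\ F^n(\mathbf u^n)+\sum_{i\in\mathcal V_n}(\hat u_i-u_i)\,\partial_iF^n(\mathbf u^n)\ =\ b_n\sum_{i\in\mathcal V_n}(x_i-c_i-r)\,\partial_iF^n(\mathbf u^n).$$
By strict convexity, equality holds exactly when $\mathbf x^n=\hat{\mathbf x}^n$. The left side is $H_n(r+1/b_n,\theta)$. Divide by $b_n$ and sum over $n$. $\square$

## 3. Robust Pricing under Partition-wise Homogeneous Price Sensitivity Parameters

Let $\mathcal A\subset\Theta$ be nonempty, convex and compact. (Mai and Jaillet say "compact" in their introduction and "bounded" later. Closedness is implicit there, since they take minima over the set.) The robust problem is
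$$\max_{\mathbf x\in\mathbb R^m}\Big\{g(\mathbf x)=\min_{\theta\in\mathcal A}\Phi(\mathbf x,\theta)\Big\}. \tag{RO}$$
By (1) and (2), its restriction to prices with one markup $z_n$ in each partition is
$$\max_{\mathbf z\in\mathbb R^N}\ \min_{\theta\in\mathcal A}\ \frac{\sum_nz_nH_n(z_n,\theta)}{1+\sum_nH_n(z_n,\theta)}. \tag{5}$$

We call $\mathcal A$ *separable* if it is a product $\mathcal A^1\times\dots\times\mathcal A^N$, where $\mathcal A^n$ constrains $(\mathbf a^n,b_n)$. For such a set, let $\underline H_n(z)=\min_{\theta\in\mathcal A}H_n(z,\theta)$. The *reduced problem* of Mai and Jaillet and its purchase probabilities are
$$\max_{\mathbf z\in\mathbb R^N}\Big\{\mathcal W(\mathbf z)=\sum_nz_n\,p_n(\mathbf z)\Big\},\qquad p_n(\mathbf z)=\frac{\underline H_n(z_n)}{1+\sum_l\underline H_l(z_l)}. \tag{6}$$
For $\mathbf p\in\mathbb R^N$ write $p_0=1-\sum_{n=1}^Np_n$, and let $\mathcal P=\{\mathbf p: p_0,p_1,\dots,p_N>0\}$.

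**Theorem 1 (Robust prices have a constant markup in each partition).** *Let $\psi(r)=\min_{\theta\in\mathcal A}\Psi(r,\theta)$. The equation $\psi(r)=r$ has a unique solution $r^*$. Let $\theta^*=(\mathbf a^*,\mathbf b^*)$ minimize $\Psi(r^*,\cdot)$ over $\mathcal A$, and put*
$$z_n^*=r^*+\frac1{b_n^*},\qquad x_i^*=c_i+z_n^*\quad(i\in\mathcal V_n).$$

**(i)** *The vector $\mathbf x^*$ is the unique solution of (RO), and $\mathbf z^*$ is the unique solution of (5). The pair $(\mathbf x^*,\theta^*)$ is a saddle point of $\Phi$ on $\mathbb R^m\times\mathcal A$, and*
$$\max_{\mathbf x\in\mathbb R^m}\min_{\theta\in\mathcal A}\Phi(\mathbf x,\theta)=\min_{\theta\in\mathcal A}\max_{\mathbf x\in\mathbb R^m}\Phi(\mathbf x,\theta)=r^*.$$

**(ii)** *The value $r^*$ can be found by bisection on $[0,\psi(0)]$, and each evaluation of $\psi$ is a strictly convex program.*

**(iii)** *Suppose that $\mathcal A$ is separable. Then $\theta^*$ minimizes $H_n(z_n^*,\cdot)$ over $\mathcal A$ for every $n$, and $\mathbf z^*$ is the unique solution of (6). The map $\mathbf z\mapsto\mathbf p(\mathbf z)$ is a bijection from $\mathbb R^N$ onto $\mathcal P$, and $\mathcal W$ is strictly concave as a function of $\mathbf p$.*

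Parts (i) and (iii) together give Theorem 4 of Mai and Jaillet, including the convex program by which they compute $\mathbf z^*$. The parameter $\theta^*$ is the minimizer that they denote by $(\mathbf a^*(\mathbf z^*),\mathbf b^*(\mathbf z^*))$. Parts (i) and (ii) do not assume that $\mathcal A$ is separable. We prove them in Section 3.1 and part (iii) in Section 3.2.

### 3.1. Constructing the Saddle Point

One more lemma is needed. It says that an adversary who moves first, and optimally, has no reason to change after seeing the seller's reply.

**Lemma 3 (The adversary's best reply).** *Let $r\in\mathbb R$, let $\hat\theta=(\hat{\mathbf a},\hat{\mathbf b})$ minimize $\Psi(r,\cdot)$ over $\mathcal A$, and set $\hat x_i=c_i+r+1/\hat b_n$ for $i\in\mathcal V_n$. Then*
$$L_r(\hat{\mathbf x},\theta)\ \ge\ L_r(\hat{\mathbf x},\hat\theta)=\psi(r)\qquad\text{for all }\theta\in\mathcal A.$$

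*Proof.* By (1) and (2),
$$\ell(\theta):=L_r(\hat{\mathbf x},\theta)=\sum_n\frac1{\hat b_n}H_n\Big(r+\frac1{\hat b_n},\theta\Big). \tag{7}$$
This is a positive combination of convex functions of $\theta$, so $\ell$ is convex. By Lemma 2, the differentiable function $\Psi(r,\cdot)-\ell$ is nonnegative on the open set $\Theta$ and vanishes at $\hat\theta$. Hence $\ell(\hat\theta)=\psi(r)$ and $\nabla\ell(\hat\theta)=\nabla_\theta\Psi(r,\hat\theta)$. For $\theta\in\mathcal A$, the tangent inequality for $\ell$ now gives
$$\ell(\theta)\ \ge\ \ell(\hat\theta)+\nabla_\theta\Psi(r,\hat\theta)\cdot(\theta-\hat\theta)\ \ge\ \ell(\hat\theta).$$
The last step is the first-order condition for $\hat\theta$ to minimize $\Psi(r,\cdot)$ over the convex set $\mathcal A$. $\square$

*Proof of Theorem 1(i).* By (4), $\Psi$ is continuous, positive, and decreasing in $r$. Since $\mathcal A$ is compact, $\psi$ has the same three properties. Thus $\psi(r)-r$ is continuous and strictly decreasing, positive at $r=0$ and nonpositive at $r=\psi(0)$. It therefore has a unique zero $r^*$, which lies in $[0,\psi(0)]$.

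Lemmas 2 and 3 at $r=r^*$ give $L_{r^*}(\mathbf x,\theta^*)\le r^*\le L_{r^*}(\mathbf x^*,\theta)$. By (3), this means
$$\Phi(\mathbf x,\theta^*)\ \le\ r^*\ \le\ \Phi(\mathbf x^*,\theta)\qquad\text{for all }\mathbf x\in\mathbb R^m,\ \theta\in\mathcal A, \tag{8}$$
and the first inequality is strict unless $\mathbf x=\mathbf x^*$. So $(\mathbf x^*,\theta^*)$ is a saddle point with value $r^*$, which gives the minimax equality. (For each $\theta$ the maximum over $\mathbf x$ is attained, by (8) applied to the uncertainty set $\{\theta\}$.) For $\mathbf x\ne\mathbf x^*$,
$$g(\mathbf x)\le\Phi(\mathbf x,\theta^*)<r^*=g(\mathbf x^*),$$
so $\mathbf x^*$ is the only solution of (RO). Problem (5) restricts (RO) to a set of prices containing $\mathbf x^*$, so $\mathbf z^*$ is its only solution. $\square$

*Proof of Theorem 1(ii).* Bisection applies because $\psi(r)-r$ is continuous and strictly decreasing. By (1) and (4),
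$$\Psi(r,\theta)=F(\mathbf w(\theta)),\qquad w_i(\theta)=a_i-b_n(c_i+r)-1-\ln b_n\quad(i\in\mathcal V_n).$$
Each $w_i$ is convex, and $F$ is strictly increasing and strictly convex, so $\Psi(r,\cdot)$ is convex. Along a segment on which some $b_n$ varies, the corresponding $w_i$ are strictly convex. Along a segment on which only $\mathbf a$ varies, $\mathbf w$ is affine and nonconstant. In both cases $F\circ\mathbf w$ is strictly convex on the segment. $\square$

**Remark 2 (Stopping the bisection early).** If $r\le r^*$, then $\psi(r)\ge r$. By Lemma 3 and (3), the prices $\hat{\mathbf x}$ computed at $r$ satisfy $g(\hat{\mathbf x})\ge r$. After $k$ bisection steps, the left endpoint therefore yields prices whose worst-case revenue is within $2^{-k}\psi(0)$ of the optimum.

### 3.2. Concavity of the Reduced Problem

It remains to recover the convex program of Mai and Jaillet. We write its objective as a minimum of concave functions, which avoids differentiating $\underline H_n$.

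*Proof of Theorem 1(iii).* We first show that $\mathbf z^*$ solves (6). By Lemma 3 and (7), $\theta^*$ minimizes $\sum_nH_n(z_n^*,\theta)/b_n^*$ over $\mathcal A$. The $n$-th term depends only on $(\mathbf a^n,b_n)$ and $\mathcal A$ is a product, so $\theta^*$ minimizes every term. Hence $\mathcal W(\mathbf z^*)=\Phi(\mathbf x^*,\theta^*)=r^*$. Moreover, for any $z_n\in\mathbb R$,
$$(z_n-r^*)\,\underline H_n(z_n)\ \le\ \frac{\gamma_n(\theta^*)}{b_n^*}\,e^{-1-b_n^*r^*}.$$
This is clear if $z_n\le r^*$. Otherwise it follows from $\underline H_n(z_n)\le\gamma_n(\theta^*)e^{-b_n^*z_n}$ and the inequality $te^{-t}\le e^{-1}$ at $t=b_n^*(z_n-r^*)$. Summing over $n$ gives $\sum_n(z_n-r^*)\underline H_n(z_n)\le\Psi(r^*,\theta^*)=r^*$, which is equivalent to $\mathcal W(\mathbf z)\le r^*$.

Next we invert $\mathbf p(\mathbf z)$. For $s>0$ and each $\theta$, the numbers $H_n(z,\theta)-s$ and $b_n^{-1}\ln(\gamma_n(\theta)/s)-z$ have the same sign, by (2). Their minima over $\mathcal A$ are attained, so these minima also have the same sign. In particular,
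$$\underline H_n(z)=s\iff z=\min_{\theta\in\mathcal A}\frac{\ln\gamma_n(\theta)-\ln s}{b_n}. \tag{9}$$
For $\mathbf p\in\mathcal P$, the equation $\mathbf p(\mathbf z)=\mathbf p$ says that $\underline H_n(z_n)=p_n/p_0$ for all $n$. By (9) it has exactly one solution $\mathbf z(\mathbf p)$, which proves the bijection. Since $\mathcal A$ is a product, (9) also gives
$$\mathcal W(\mathbf z(\mathbf p))=\min_{\theta\in\mathcal A}Q_\theta(\mathbf p),\qquad Q_\theta(\mathbf p)=\sum_{n=1}^N\frac{p_n}{b_n}\Big(\ln\gamma_n(\theta)-\ln\frac{p_n}{p_0}\Big). \tag{10}$$

Finally we check concavity. For $\mathbf d\in\mathbb R^N$, let $d_0=-\sum_{n=1}^Nd_n$. The second derivative of $Q_\theta$ in the direction $\mathbf d$ is
$$-\sum_{n=1}^N\frac{p_n}{b_n}\Big(\frac{d_n}{p_n}-\frac{d_0}{p_0}\Big)^2\le0.$$
It vanishes only if $d_n=\kappa p_n$ for some $\kappa$ and all $n=0,\dots,N$. Summing these equations gives $\kappa=0$, so $\mathbf d=\mathbf 0$. Thus each $Q_\theta$ is strictly concave.

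Now let $\bar{\mathbf p}=\lambda\mathbf p+(1-\lambda)\mathbf q$, with $\mathbf p\ne\mathbf q$ in $\mathcal P$ and $0<\lambda<1$. If $\theta$ attains the minimum in (10) at $\bar{\mathbf p}$, then
$$\mathcal W(\mathbf z(\bar{\mathbf p}))=Q_\theta(\bar{\mathbf p})>\lambda Q_\theta(\mathbf p)+(1-\lambda)Q_\theta(\mathbf q)\ge\lambda\mathcal W(\mathbf z(\mathbf p))+(1-\lambda)\mathcal W(\mathbf z(\mathbf q)).$$
So $\mathcal W$ is strictly concave in $\mathbf p$, and its maximizer $\mathbf z^*$ is unique. $\square$

To evaluate the objective at $\mathbf p$, one solves $\underline H_n(z_n)=p_n/p_0$ by bisection. This is possible because $\underline H_n$ is decreasing and each of its values is given by a convex program. By (10), $\nabla Q_\theta(\mathbf p)$ at a minimizing $\theta$ is a supergradient.

## 4. The Case of Homogeneous Price Sensitivity Parameters

Let $N=1$, so that $G$ is an arbitrary CPGF and every uncertainty set is separable. We drop the index $n$. Theorem 1 already gives the unique robust prices $\mathbf c+z^*\mathbf 1$, the saddle point and the minimax equality. The remaining assertion of Theorem 1 of Mai and Jaillet is a fixed-point formula. It involves the Lambert function, defined for $y>0$ by $W(y)e^{W(y)}=y$.

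**Corollary 1 (Fixed-point formula for the markup).** *The markup $z^*$ is the only real $z$ for which some minimizer $\theta=(\mathbf a,b)$ of $H(z,\cdot)$ over $\mathcal A$ satisfies*
$$z=\frac{1+W(\gamma(\theta)/e)}{b}. \tag{11}$$

*Proof.* With $r=z-1/b$, equation (11) reads $br\,e^{br}=\gamma(\theta)/e$, that is, $\Psi(r,\theta)=r$. By Theorem 1, the pair $(z^*,\theta^*)$ has the required properties.

Conversely, suppose that $(z,\theta)$ has them, and let $\mathbf x=\mathbf c+z\mathbf 1$. Then $z>0$, so $\theta$ minimizes $\Phi(\mathbf x,\cdot)=zH(z,\cdot)/(1+H(z,\cdot))$ over $\mathcal A$. By Lemma 2 and (3), every price vector $\mathbf x'$ satisfies
$$g(\mathbf x')\le\Phi(\mathbf x',\theta)\le r=\Phi(\mathbf x,\theta)=g(\mathbf x).$$
Thus $\mathbf x$ solves (RO), and $z=z^*$. $\square$

Proposition 1 of Mai and Jaillet asserts that $H(z,\cdot)$ has a unique minimizer. When this holds, Theorem 1 and Corollary 1 give their statements as written. It can fail, because $H(z,\theta)$ depends on $\theta$ only through the utilities. The following example shows that a selection such as ours is then necessary.

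**Example 1 (The choice of minimizer matters).** Take one product with $G(Y)=Y$ and $c=0$, and let $\mathcal A=\{(2b,b):1/2\le b\le2\}$. On $\mathcal A$ we have $\Psi(1,\theta)=e^{b-1}/b\ge1$, with equality only at $b=1$. Hence $r^*=1$, $\theta^*=(2,1)$ and $z^*=2$.

Since $H(2,\theta)=1$ throughout $\mathcal A$, every point of $\mathcal A$ minimizes $H(z^*,\cdot)$. But if $b\ne1$, then $\Psi(1,\theta)>1$. Lemma 2 and (3) then give a price whose revenue under $\theta$ exceeds $1=\Phi(2,\theta)$. So $\theta^*$ is the only minimizer that forms a saddle point with the robust price.

## 5. Conclusion

The constant-markup theorem of Mai and Jaillet rests on two properties of a GEV generating function: it is homogeneous, and it is strictly convex in the utilities. At a fixed revenue target, these give the seller's best reply and the adversary's best reply by one tangent inequality each. A scalar equation then determines the right target. Separability of the uncertainty set is used only for the reduced problem. We have not treated the model with over-expected-sale penalties in Appendix B of their paper, and it would be interesting to know whether coupled uncertainty sets can be handled there as well.
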